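# The Size of Conformal Bases for Strongly Convex Functions in the Plane: Sharp Exponent and a Transition at Smoothness 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many convex functions are needed so that their nonnegative combinations approximate, within $\varepsilon$, every function $f$ on a square with $D^2f\ge I$ and $\|f\|_{C^r}\le M$. For $2<r<5/2$ and $M$ large enough, we prove that in $L^p$ this number is $\exp(\varepsilon^{-\beta(r)/r+o(1)})$, where $\beta(r)=\max(12-5r,\,5-2r)$. In $W^{1,p}$, the denominator $r$ becomes $r-1$. The exponent changes regime at $r=7/3$ because of a geometrical obstruction that applies to every choice of basis: a strong crease of a convex function cannot turn quickly.

**Keywords:** convexity, conformal approximation, finitely generated cones, Hölder classes, wave packets

**AMS Classification Codes:** 41A29, 41A46, 26B25, 52A27, 65K10

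## 1 Introduction

Several models in physics and economics require minimizing a functional over the cone of convex functions. The best known are Newton's problem of least resistance and the monopolist's problem [12]. A simple way to discretize the constraint is to fix convex functions $g_1,\dots,g_N$ and to minimize over

$$\mathcal C(g_1,\dots,g_N)=\Big\{\ell+\sum_{k=1}^N t_kg_k:\ \ell\text{ affine},\ t_k\ge0\Big\}.$$

Convexity then reduces to sign conditions on the unknowns.

Choné and Le Meur [7, Section 2] call this method *basis-conformal*. They show that it works in one variable. In two variables they examine one natural basis, and find that the coefficients can have the wrong sign even when the target is strictly convex. This leaves open what a better basis could achieve.

We answer this question in the plane for the targets satisfying $D^2f\ge I$ and $\|f\|_{C^r}\le M$, where $2<r<5/2$ and $M$ is large enough. With the best possible choice of $N$ basis functions, the worst uniform error is

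$$(\log N)^{-r/\beta(r)+o(1)},\qquad \beta(r)=\begin{cases}12-5r&\text{if }2<r\le 7/3,\\ 5-2r&\text{if }7/3\le r<5/2.\end{cases}\tag{1}$$

In $H^1$, the numerator $r$ is replaced by $r-1$. For comparison, linear spaces of dimension $N$ give an error of order $N^{-r/2}$, and nets of $N$ points give $(\log N)^{-r/2}$ [10]. These two classical estimates are the only bounds for this problem that we know of in the literature. Since $0<\beta(r)<2$, the best cones are exponentially larger than linear spaces, but improve on nets by a power in the exponent.

Section 2 states the result precisely. Section 3 proves the lower bound. Section 4 constructs a basis with the matching exponent and discusses earlier work, and Section 5 concludes.

## 2 Approximation through finitely many convex functions

### 2.1 One variable

On an interval, the piecewise linear interpolant of a convex function is an affine function plus a nonnegative combination of hinges $(x-x_i)_+$. Hence $O(\varepsilon^{-1/2})$ hinges give uniform accuracy $\varepsilon$ for all convex functions with $f''\le1$. This works because the extremal convex functions form a one-parameter family.

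### 2.2 Two variables

In the plane, the extremal convex functions are dense in the cone [9], so they no longer suggest a basis. We therefore optimize over all bases.

Let $\Omega$ be an open square and $q(x,y)=(x^2+y^2)/2$. For $2<r<3$, let $C^r$ be the Hölder space $C^{2,r-2}$. Fix $M>\|2q\|_{C^r(\overline\Omega)}$ and set

$$K_r=\{f\in C^r(\overline\Omega):\ D^2f\ge I,\ \|f\|_{C^r}\le M\}.$$

Let $X=W^{l,p}(\Omega)$, with $l\in\{0,1\}$ and $1\le p\le\infty$. We denote by $N(\varepsilon)$ the least $N$ for which there are convex functions $g_1,\dots,g_N\in X$ such that

$$\operatorname{dist}_X\big(f,\mathcal C(g_1,\dots,g_N)\big)\le\varepsilon\qquad\text{for all }f\in K_r .$$

**THEOREM 1** *Let $2<r<5/2$ and let $\beta(r)$ be given by (1). For every $\nu>0$, there are $c,C>0$ such that, for all small $\varepsilon$,*

$$\frac{c\,\varepsilon^{-\beta(r)/(r-l)}}{\log(1/\varepsilon)}\le\log N(\varepsilon)\le C\varepsilon^{-\beta(r)/(r-l)-\nu}.$$

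*If $r\ge7/3$, the factor $\log(1/\varepsilon)$ can be omitted.*

We write $\alpha=r-2$. The change of variables $f\mapsto a^2f((\,\cdot-z_0)/a)$ preserves Hessian bounds and changes the norms only by constant factors. Each half of the proof may thus use its own square.

## 3 A geometrical obstruction

### 3.1 Generalities

In this section $\Omega=(-4,4)^2$ and $D=[0,1]^2$. Let $m_\rho(g)$ be the mean of $g$ on the disc $B_\rho$ centered at the origin, and set

$$\mathcal L(g)=32\,\big(m_4(g)-m_2(g)\big).$$

This linear form is bounded on $L^1$ and vanishes on affine functions.

Every convex $g$ is, up to an affine function, $\mathcal L(g)$-Lipschitz on $D$. Indeed, we may assume $g\ge g(0)=0$. Then $g(z/2)\le g(z)/2$, so $m_2(g)\le m_4(g)/2$. Jensen's inequality on unit discs gives $g\le16\,m_4(g)\le\mathcal L(g)$ on $B_3$. The subgradients on $B_2\supset D$ are therefore bounded by $\mathcal L(g)$.

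**LEMMA 2** *Let $c=(c_T)$ be a finite family of linear forms on $L^1(\Omega)$ that vanish on affine functions. Assume that, for every convex $g$ which is $1$-Lipschitz on $D$,*

$$c(g)=c'+c'',\qquad \|c'\|_{\ell^1}\le a,\qquad\|c''\|_{\ell^2}\le b. \tag{2}$$

*Then, for any convex $g_1,\dots,g_N$, there are signs $\sigma_T$ such that*

$$\sum_T\sigma_Tc_T(g)\le\big(a+b\sqrt{2\log 2N}\big)\,\mathcal L(g)\qquad\text{for all }g\in\mathcal C(g_1,\dots,g_N).$$

**Proof of Lemma 2.** Take independent uniform signs. By (2) and Hoeffding's inequality, the inequality fails for a given $g_k$ with probability at most $1/(2N)$. Some choice of signs thus works for every $g_k$. Both sides are linear and vanish on affine functions, so it works on the whole cone. □

### 3.2 Tiles with a rotating slope

Let $0<\delta\le1/4$, let $1/\theta$ be a positive integer, and assume that $L=\delta/\theta$ satisfies $L\le\min(\theta,1/2)$. We cut $D$ into vertical strips of width $L$ and give strip $i$ the slope

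$$s_i=\text{fractional part of }i\theta .$$

Fix a nonzero $\phi\in C_c^\infty(0,1)$. For $0\le i<\lfloor1/L\rfloor$ and $0\le j<\lfloor1/(2\delta)\rfloor$, define

$$\psi_{ij}(x,y)=\phi\Big(\frac xL-i\Big)\,\phi''\Big(\frac{y-s_i(x-iL)}{\delta}-j\Big),\qquad c_{ij}(g)=\int g\,\partial_y^2\psi_{ij}.$$

The $\psi_{ij}$ are supported in disjoint parallelograms of $D$, and there are at least $1/(8L\delta)$ of them. The forms $c_{ij}$ vanish on polynomials of degree at most two.

A curve interacts with a tile only when their slopes nearly agree. The next lemma shows that this happens rarely unless the curve turns a great deal.

**LEMMA 3** *Let $\gamma:[0,1]\to\mathbb R$ be Lipschitz, and assume that $\gamma'$ has total variation at most $V$. Then*

$$\sum_{i,j}\Big|\int_0^1\psi_{ij}(x,\gamma(x))\,dx\Big|\le C\Big(\theta+\frac{LV}\theta\Big).$$

**Proof of Lemma 3.** In strip $i$, replace $\gamma$ by its chord, of slope $t_i$. If $V_i$ is the variation of $\gamma'$ inside the strip, this moves $\gamma$ by at most $LV_i$. Since $\sum_j|\partial_y\psi_{ij}|\le C/\delta$, the total change in the sum is at most $CL^2V/\delta=CLV/\theta$.

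Put $\omega_i=(t_i-s_i)/\theta$. For some $y_i$, the contribution of the chord is

$$L\sum_j\Big|\int\phi(u)\,\phi''(\omega_iu+y_i-j)\,du\Big|\le\frac{CL}{(1+|\omega_i|)^2},$$

where we integrate by parts twice if $|\omega_i|\ge1$.

Now split the strips into blocks of at most $1/\theta$ consecutive indices, within which $s_{i+1}=s_i+\theta$. There are at most $2\theta/L$ blocks. Within a block,

$$\omega_{i+1}=\omega_i-1+\frac{t_{i+1}-t_i}{\theta},\qquad \frac1{2(1+|\omega_i|)^2}\le\arctan\omega_i-\arctan(\omega_i-1).$$

Since $\arctan$ is $1$-Lipschitz, telescoping bounds the sum of the last expression over a block by $\pi+\theta^{-1}\sum|t_{i+1}-t_i|$. Over all the strips, $\sum|t_{i+1}-t_i|\le V$. Hence $\sum_i(1+|\omega_i|)^{-2}\le C(\theta/L+V/\theta)$, and the lemma follows. □

### 3.3 Convex functions and curves

We next replace an arbitrary convex function by $\kappa$ creases, each of strength $2/\kappa$ and of total turning at most $2\kappa$.

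**LEMMA 4** *Let $g$ be convex and $1$-Lipschitz on $D$, and let $\kappa\ge1$ be an integer. There are Lipschitz functions $\gamma_1,\dots,\gamma_\kappa:[0,1]\to[0,1]$ such that each $\gamma_k'$ has total variation at most $2\kappa$ and, almost everywhere in $D$,*

$$\Big|\partial_yg(x,y)+1-\frac2\kappa\,\#\{k:\gamma_k(x)<y\}\Big|\le\frac2\kappa .$$

**Proof of Lemma 4.** Consider the partial Legendre transform

$$h(x,p)=\min_{0\le y\le1}\big(g(x,y)-py\big).$$

It is convex and $1$-Lipschitz in $x$, so $\partial_xh(\cdot,p)$ has variation at most $2$. It is concave in $p$, and for almost every $p$ the minimizer is $Y(x,p)=-\partial_ph(x,p)$. With $p_k=-1+2k/\kappa$, set

$$\gamma_k(x)=\frac\kappa2\big(h(x,p_{k-1})-h(x,p_k)\big)=\frac\kappa2\int_{p_{k-1}}^{p_k}Y(x,p)\,dp .$$

The first expression gives the bound on the variation.

Suppose that $0<y<1$ and that $p=\partial_yg(x,y)$ exists. Then $Y(x,p')<y$ for $p'<p$, and $Y(x,p')>y$ for $p'>p$. By the second expression, $\gamma_k(x)<y$ if $p_k\le p$, and $\gamma_k(x)>y$ if $p_{k-1}\ge p$. The number of curves below $y$ thus differs from $\kappa(p+1)/2$ by at most one. □

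**LEMMA 5** *The forms $c_{ij}$ satisfy (2) in the following two cases, with $C$ depending only on $\phi$:*

*(i) $\theta=1$, with $a=0$ and $b^2=C\delta$;*

*(ii) $\theta^3\ge\delta$, with $a=C\theta$ and $b^2=C\delta^2\theta^{-3}\log(1/\delta)$.*

**Proof of Lemma 5.** The measure $\partial_y^2g$ is nonnegative and has mass at most $2$ in the interior of $D$. Hence $\sum|c_{ij}(g)|\le C$. Moreover $c_{ij}(g)=-\int\partial_yg\,\partial_y\psi_{ij}$ and $\int|\partial_y\psi_{ij}|=CL$, so $|c_{ij}(g)|\le CL$. These two bounds prove (i).

Inserting Lemma 4 in the same formula gives, for every integer $\kappa\ge1$,

$$\Big|c_{ij}(g)-\frac2\kappa\sum_{k=1}^\kappa\int_0^1\psi_{ij}(x,\gamma_k(x))\,dx\Big|\le\frac{C_0L}\kappa .$$

By Lemma 3, it follows that

$$\sum_{|c_{ij}(g)|>2C_0L/\kappa}|c_{ij}(g)|\le C\Big(\theta+\frac{L\kappa}\theta\Big).\tag{3}$$

In case (ii) we have $\theta^2/L\ge1$. Let $\kappa_0=\lceil\theta^2/L\rceil$, and let $c'$ consist of the entries of modulus greater than $2C_0L/\kappa_0$. Then (3) gives $\|c'\|_{\ell^1}\le C\theta$.

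For $\kappa=2\kappa_0,4\kappa_0,\dots$, consider the entries with modulus in $(2C_0L/\kappa,\,4C_0L/\kappa]$. By (3), the sum of their squares is at most

$$C\,\frac L\kappa\cdot\frac{L\kappa}\theta=\frac{CL^2}\theta .$$

We stop as soon as $\kappa\ge1/\delta$, which takes $O(\log(1/\delta))$ steps. The remaining entries are $O(L\delta)$, so their squares sum to at most $CL\delta\le CL^2/\theta$. Since $L^2/\theta=\delta^2\theta^{-3}$, this proves (ii). □

### 3.4 Proof of the lower bound in Theorem 1

For signs $\sigma=(\sigma_{ij})$, define

$$f_\sigma=2q-\mu\,\delta^r\sum\sigma_{ij}\psi_{ij},\qquad\Lambda_\sigma=\sum\sigma_{ij}c_{ij}.$$

The derivatives of order $k\le3$ of the perturbation are $O(\mu\delta^{r-k})$, so its $C^r$ norm is $O(\mu)$. We fix $\mu>0$, independently of $\delta$, $\theta$ and $\sigma$, so that $f_\sigma\in K_r$. Then

$$\Lambda_\sigma(f_\sigma)=\mu\,\delta^r\sum\int|\partial_y\psi_{ij}|^2\ge2c_1\delta^\alpha,\qquad\mathcal L(f_\sigma)\le C_1 .$$

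Let $g_1,\dots,g_N$ be convex, and suppose that

$$\tau:=a+b\sqrt{2\log2N}\le c_1\delta^\alpha/C_1.\tag{4}$$

Choose $\sigma$ by Lemma 2. Every $g$ in the cone then satisfies $(\Lambda_\sigma-\tau\mathcal L)(f_\sigma-g)\ge c_1\delta^\alpha$. The form $\Lambda_\sigma-\tau\mathcal L$ has norm $O(\delta^{l-2})$ on $W^{l,1}$, and therefore

$$\operatorname{dist}_X\big(f_\sigma,\mathcal C(g_1,\dots,g_N)\big)\ge c_2\,\delta^{r-l}.$$

Choose $\delta$ so that $c_2\delta^{r-l}=2\varepsilon$. Then (4) must fail for $N=N(\varepsilon)$.

Taking $\theta=1$ and using Lemma 5(i), we obtain

$$\log 2N(\varepsilon)\ge c\,\delta^{2\alpha-1}=c\,\delta^{-(5-2r)}.$$

If $r<7/3$, take instead $1/\theta=\lceil C_2\delta^{-\alpha}\rceil$. Since $\alpha<1/3$, we have $\theta^3\ge\delta$ for small $\delta$, and Lemma 5(ii) applies. For $C_2$ large, $a$ is at most half of the right-hand side of (4). Hence

$$\log2N(\varepsilon)\ge\frac{c\,\delta^{2\alpha}\theta^3}{\delta^2\log(1/\delta)}\ge\frac{c'\,\delta^{-(12-5r)}}{\log(1/\delta)} .$$

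These are the stated lower bounds. □

## 4 Construction of a basis

### 4.1 Generalities

We first work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with the uniform distance. Let $\mathcal S$ be the set of continuous periodic functions $u$ such that $|u|\le1$ and $q+u$ is convex. For a periodic $u$, the convexity of $q+u$ implies $|\partial_xu|,|\partial_yu|\le1/2$. In particular, $|u|\le1$ is automatic when $u$ has mean zero. All the finite subsets of $\mathcal S$ chosen below are taken to contain $0$.

The frequencies dual to $(x,y)$ are denoted by $(\xi,\zeta)$. For $0<\delta\le1$ and $k\ge0$, set

$$\Sigma_k=\{2^{-k-3}\le\delta|\zeta|\le2^{k+3},\ |\xi|\le(2k+2)|\zeta|\}.$$

The main step concerns a single frequency band.

**THEOREM 6** *For every $\nu>0$, there are $c,C>0$ with the following property. Let $0<\delta\le1$, $\delta^{1/2}\le\eta\le\delta^{1/3}$ and $0<\varepsilon<1$. There is a set $U\subset\mathcal S$ with*

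$$\log\#U\le C\,\delta^{-\nu}\,\frac{\eta^2}\delta\,\log\frac2\varepsilon$$

*such that every real periodic $f$ with spectrum in $\Sigma_0$ and $\|f\|_\infty\le c\,\eta\,\delta^{2+\nu}$ is within $\varepsilon$ of $\operatorname{conv}U$.*

Each basis function will be a crease along a curve, carrying small oscillations. The coefficients of the oscillations come from the following lemma.

**LEMMA 7** *Let $n,B\ge1$ be integers.*

*(i) If $h\in[-1,1]^n$ and $\|h\|_{\ell^1}\le B$, there is a random vector $c\in\{-1,0,1\}^n$ with at most $B$ nonzero entries such that $\mathbb Ec=h$ and $\mathbb E|c_i|=|h_i|$. There are at most $(2n+1)^B$ such vectors.*

*(ii) There is a set $H\subset\{-1,1\}^n$ with $\log\#H\le CB\log2n$ such that $h/\sqrt2\in\operatorname{conv}H$ whenever $h\in[-1,1]^n$ and $\|h\|_{\ell^2}^2\le B$.*

**Proof of Lemma 7.** The vertices of $\{z\in[0,1]^n:\sum z_i\le B\}$ have entries in $\{0,1\}$. Applying this to $(|h_i|)$ and restoring the signs proves (i).

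For (ii), take a Hadamard matrix of order between $n$ and $2n$ and keep its first $n$ columns. Let $H_0$ consist of its rows and their opposites. The mean of $(\sigma\cdot z)^2$ over the rows $\sigma$ is $|z|^2$. Thus $\max_{H_0}\sigma\cdot z\ge|z|$, and $\operatorname{conv}H_0$ contains the Euclidean unit ball.

Let $H$ consist of the vectors that agree with an element of $H_0$ on each interval of some partition of the indices into at most $B+1$ intervals. Then $\#H\le n^B(4n)^{B+1}$. Given $h$, cut the indices each time the running sum of $h_i^2$ reaches $1$. This yields at most $B+1$ intervals, on each of which $h/\sqrt2$ has norm at most $1$. We treat these intervals independently. □

Until the end of Section 4.4, we fix an integer $m\ge1$ and put $A=\delta^{-1/m}$. Constants may depend on $m$. We write $P\lessapprox Q$ if $P\le C_mA^CQ$, where the exponent $C$ is **absolute**. For instance, $\log(2/\delta)\lessapprox1$.

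### 4.2 Wave packets of several lengths

For $0\le k\le m$, set

$$\theta_k=\eta\,(\sqrt\delta/\eta)^{k/m},\qquad L_k=\delta/\theta_k .$$

Then $L_k\le\sqrt\delta\le\theta_k\le\eta$ and $\theta_k/\theta_{k+1}\le A$.

Choose an even $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi^2=1$. Choose smooth even functions $0\le\chi_k\le1$, equal to $1$ for $2^{-k-3}\le|t|\le2^{k+3}$ and supported in $2^{-k-4}\le|t|\le2^{k+4}$. For $s\in\mathbb R$, let $P_{k,s}$ be the Fourier multiplier with symbol

$$\chi_k(\delta\zeta)\,\varphi\Big(\frac{\xi/\zeta+s}{\theta_k}\Big).$$

Its kernel on $\mathbb R^2$ is

$$\frac1{L_k\delta}\,\psi_k\Big(\frac x{L_k},\frac{y-sx}\delta\Big),$$

where $\psi_k$ is the real Schwartz function with $\widehat\psi_k(\xi,\zeta)=\chi_k(\zeta)\varphi(\xi/\zeta)$. This kernel is a wave packet of length $L_k$, thickness $\delta$ and slope $s$. On functions with spectrum in $\Sigma_k$,

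$$\theta_k^{-1}\int_{\mathbb R}P_{k,s}^2\,ds=\mathrm{Id}.\tag{5}$$

For $e(x,y,s)\ge0$, periodic in $(x,y)$, we measure concentration by

$$[e]=\sup_{x,y_0,s_0}\ \sup_{\eta\le\rho\le1}\ \rho^{-2}\int_{|y-y_0|\le\rho^2}\int_{|s-s_0|\le\rho}e(x,y,s)\,ds\,dy .$$

We call the domain of this integral a $\rho$-box.

**LEMMA 8** *Let $f$ be real and periodic, with spectrum in $\Sigma_0$ and $\|f\|_\infty\le1$. Then*

$$f=\sum_{k=0}^mv_k,\qquad v_k=\theta_k^{-1}\int P_{k,s}\,b_k(\cdot,s)\,ds,$$

*where the $b_k$ are real, periodic in $(x,y)$, vanish for $|s|>S:=2m+3$, and satisfy*

$$\|b_k\|_\infty\le C\theta_k/\eta,\qquad[\,|b_k|\,]\lessapprox\eta\quad(k<m),\qquad[\,b_m^2\,]\lessapprox\theta_m .$$

**Proof of Lemma 8.** Start with $f_0=f$. Given $f_k$, put $a_k(\cdot,s)=P_{k,s}f_k$ and

$$b_k=a_k\,\mathbf 1_{\{|a_k|>\theta_{k+1}/\eta\}}\quad(k<m),\qquad b_m=a_m,\qquad f_{k+1}=f_k-v_k .$$

By induction, $f_k$ has spectrum in $\Sigma_k$ and $a_k$ vanishes for $|s|>2k+3$. By (5), $f_{m+1}=0$.

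*Uniform bounds.* The operators $P_{k,s}$ are uniformly bounded on $L^\infty$, so $|a_0|\le C=C\theta_0/\eta$. For $k'<k$, the product $P_{k,s}P_{k',s'}$ vanishes unless $|s-s'|\le2\theta_{k'}$. Hence (5) gives

$$a_{k+1}(\cdot,s)=\theta_k^{-1}\int_{|s'-s|\le2\theta_k}P_{k+1,s}P_{k,s'}(a_k-b_k)(\cdot,s')\,ds',$$

and so $|a_{k+1}|\le C\theta_{k+1}/\eta$.

For the other bounds, write $a_k=a_k'+a_k''$, where $a_k'=P_{k,s}f$ and $a_k''=-\sum_{k'<k}P_{k,s}v_{k'}$.

*The term $a_k'$.* For fixed $\zeta$, the symbol of $P_{k,s}$ is supported in a $\xi$-interval of length $O(1/L_k)$. By Cauchy–Schwarz in $\xi$ and Plancherel's theorem, every $F\in L^2(\mathbb R^2)$ satisfies

$$\iint|P_{k,s}F(x_0,y)|^2\,dy\,ds\le\frac C{L_k}\int\|P_{k,s}F\|_2^2\,ds\le\frac{C\theta_k}{L_k}\|F\|_2^2 .$$

Given $x_0$ and a $\rho$-box centered at $(y_0,s_0)$, let $F$ be the restriction of $f$ to

$$\{|x-x_0|\le AL_k,\quad|y-y_0-s_0(x-x_0)|\le3A\rho^2\}.$$

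Then $\|F\|_2^2\le12A^2L_k\rho^2$. Recall that $L_k\le\rho$ and $\delta\le\rho^2$. For $(y,s)$ in the box, $P_{k,s}(f-F)(x_0,y)$ therefore involves only values of $\psi_k$ outside $[-A,A]^2$, and is $O(A^{-m})=O(\delta)$. We conclude that

$$[\,|a_k'|^2\,]\le CA^2\theta_k.\tag{6}$$

*The term $a_k''$.* Define

$$\mathcal A_ke(x,y,s)=\iint|\psi_k(u,w)|\,e(x-L_ku,\ y-sL_ku-\delta w,\ s)\,du\,dw .$$

Then $|P_{k,s}b(\cdot,s)|\le(\mathcal A_k|b|)(\cdot,s)$. Since $L_k\le\rho$, the image of a $\rho$-box under $(y,s)\mapsto(y-sL_ku-\delta w,s)$ is covered by at most $2+|u|$ such boxes. Thus $[\mathcal A_ke]\le C[e]$. Translations in $s$ preserve $[\,\cdot\,]$, and

$$P_{k,s}v_{k'}=\theta_{k'}^{-1}\int_{|t|\le2\theta_{k'}}P_{k,s}P_{k',s+t}\,b_{k'}(\cdot,s+t)\,dt .$$

It follows that

$$[\,|a_k''|\,]\le C\sum_{k'<k}[\,|b_{k'}|\,].\tag{7}$$

*Conclusion.* At each point, one of $|a_k'|$ and $|a_k''|$ is at least $|a_k|/2$. Hence

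$$|b_k|\le\frac{4\eta}{\theta_{k+1}}|a_k'|^2+2|a_k''|\quad(k<m),\qquad b_m^2\le4|a_m'|^2+\frac{C\theta_m}\eta|a_m''| .$$

By (6), (7) and induction, $[\,|b_k|\,]\le CA^3\eta$ for $k<m$. Then $[b_m^2]\le CA^3\theta_m$. □

### 4.3 Random curves

We need a small family of curves that share the packets evenly among themselves. Let $J\ge0$ be the least integer with $2^{-J}\le\eta$, and set

$$\gamma(x)=y_0+S_1(y_1\cos2\pi x+y_2\sin2\pi x)+\sum_{0\le j<J}4^{-j}Y_j(2^jx).$$

Here $y_0$ is uniform in $[0,1]$ and $(y_1,y_2)$ is uniform in the unit disc. Each $Y_j$ is a real $1$-periodic trigonometric polynomial of degree at most two, with coefficient vector uniform in $[-1,1]^5$. These choices are independent. We have

$$|\gamma'|\le C,\qquad|\gamma''|\le\Gamma,\qquad\text{where }1\le\Gamma\lessapprox1.$$

Put $Z(x)=(\gamma(x)\bmod1,\ \gamma'(x))$. The derivative of the term containing $S_1$ has a semicircle law on $[-2\pi S_1,2\pi S_1]$, while the derivative of the last sum is bounded by an absolute constant. We may therefore fix $S_1$ so that, conditionally on the $Y_j$, the density of $Z(x)$ is at most $C$ everywhere and at least $c_0>0$ on $\mathbb T\times[-S,S]$.

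**LEMMA 9** *Let $n\ge1/\eta$ be an integer, let $t\in[0,1)$, and put $x_i=(i+t)/n$. For $e\ge0$, set $X_e=n^{-1}\sum_{i=0}^{n-1}e(x_i,Z(x_i))$. Then, for every $i$ and every $F\ge0$ on $\mathbb T\times\mathbb R$,*

$$\mathbb E\big[F(Z(x_i))\,X_e\big]\le C\Big([e]\log\frac2\eta+\eta\|e\|_\infty\Big)\int F .$$

**Proof of Lemma 9.** Write $x=x_i$. At most $3n\eta$ of the points lie within distance $\eta$ of $x$ on $\mathbb T$. They contribute at most $C\eta\|e\|_\infty\int F$.

Let $x'$ be any other point. Its distance to $x$ lies in $(\rho/4,\rho/2]$ for some $\rho=2^{-j}>\eta$, and then $0\le j<J$. Consider

$$(p_1,p_2,p_3,p_4)=\big(Y_j(2^jx),\,Y_j'(2^jx),\,Y_j(2^jx'),\,Y_j'(2^jx')\big).$$

A nonzero trigonometric polynomial of degree at most two has at most four zeros, counted with multiplicity. The linear map $Y_j\mapsto p$ thus has a kernel of dimension one, and is onto. The points $2^jx$ and $2^jx'$ are at least $1/4$ apart on $\mathbb T$. By compactness, $p$ has a density bounded by $C\mathbf 1_{[-C,C]^4}$.

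We have

$$Z(x)=Z^0(x)+(\rho^2p_1,\rho p_2),\qquad Z(x')=Z^0(x')+(\rho^2p_3,\rho p_4),$$

where $Z^0$ is independent of $Y_j$. The integral of $e(x',Z(x'))$ over $(p_3,p_4)\in[-C,C]^2$ is at most $C[e]/\rho$. Since $Z^0(x)$ has a bounded density, we obtain

$$\mathbb E\big[F(Z(x))\,e(x',Z(x'))\big]\le\frac{C[e]}\rho\int F .$$

Summing over $x'$ and dividing by $n$ gives the logarithmic term. □

### 4.4 The basis functions

**Proof of Theorem 6.** Take $f$ with spectrum in $\Sigma_0$ and $\|f\|_\infty\le1$, and apply Lemma 8. We fix $k$ and omit it from $\theta,L,\psi,b,v$. Let $n=\lceil1/L\rceil$, so that $1\le nL\le2$. Let $x_i=(i+t)/n$ for $i\in\mathbb Z$, where $t$ is uniform in $[0,1)$ and independent of $\gamma$.

For $c\in[-1,1]^n$, extended periodically in $i$, define

$$R_{t,\gamma,c}(x,y)=\delta\sum_{i,j\in\mathbb Z}c_i\,\psi\Big(\frac{x-x_i}L,\ \frac{y-j-\gamma(x_i)-\gamma'(x_i)(x-x_i)}\delta\Big).$$

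This function is periodic and has mean zero.

*Step 1: $v$ is an average of such functions.* Take $e=|b|$ if $k<m$, and $e=b^2$ if $k=m$. By Lemma 8, the factor in front of $\int F$ in Lemma 9 is bounded by a number $X_0$ independent of $f$, with

$$X_0\lessapprox\eta\quad(k<m),\qquad X_0\lessapprox\theta\quad(k=m).$$

Let $\mathcal G$ be the event $\{X_e\le2X_0/c_0\}$. For fixed $t$, Lemma 9 gives

$$\mathbb E\big[F(Z(x_i))\,\mathbf 1_{\mathcal G^c}\big]\le\frac{c_0}2\int F .$$

The law of $Z(x_i)$ restricted to $\mathcal G$ thus has a density $\mu(x_i,\cdot)$ which is at least $c_0/2$ on $\mathbb T\times[-S,S]$. Define

$$h_i=c_*\,\mathbf 1_{\mathcal G}\,\frac\eta\theta\,\frac{b(x_i,Z(x_i))}{\mu(x_i,Z(x_i))},$$

where the constant $c_*>0$ is small enough that $|h_i|\le1$. Since $\theta L=\delta$, the definition of $\mathcal G$ gives

$$\|h\|_{\ell^1}\le B\quad(k<m),\qquad\|h\|_{\ell^2}^2\le B\quad(k=m),$$

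for an integer $B\lessapprox\eta^2/\delta$ independent of $f$.

By Lemma 7, we can choose a random vector $c$ with $\mathbb E[c\mid t,\gamma]=h/\sqrt2$. It takes its values in a set $H_k$, independent of $f$, with

$$\log\#H_k\lessapprox\eta^2/\delta.\tag{8}$$

Moreover,

$$\theta\|c\|_{\ell^1}\lessapprox1\ \text{ for all }c\in H_k,\qquad\frac{\theta^2}\delta\,\mathbb E\big[\,|c_i|\mid t\,\big]\lessapprox1.\tag{9}$$

For $k=m$, this follows from $\theta=L=\sqrt\delta$. For $k<m$, we have $\|c\|_{\ell^1}\le B$ and

$$\mathbb E\big[\,|c_i|\mid t\,\big]\le\frac{C\eta}\theta\int_{\mathbb T\times\mathbb R}|b(x_i,y,s)|\,dy\,ds\lessapprox\frac{\eta^2}\theta .$$

Both quantities in (9) are then $\lessapprox\theta\eta^2/\delta\le\eta^3/\delta\le1$. This is where the assumption $\eta\le\delta^{1/3}$ is needed.

The definition of $v$ reads

$$v(x,y)=\delta^{-2}\iiint b(x',y',s)\,\psi\Big(\frac{x-x'}L,\frac{y-y'-s(x-x')}\delta\Big)\,dx'\,dy'\,ds .$$

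When we take the expectation of $R_{t,\gamma,c}$, the density $\mu$ cancels, and we obtain

$$\mathbb E\,R_{t,\gamma,c}=\frac{c_*}{\sqrt2}\,nL\,\eta\,\delta^2\,v.\tag{10}$$

*Step 2: restoring convexity.* Let $z=(z_1,z_2)$ be a direction. Consider the term of index $(i,j)$ in $R_{t,\gamma,c}$, and call $(u,w)$ the arguments of $\psi$. Its second derivative along $z$ is bounded by

$$\frac{C|c_i|}\delta\,(1+|u|)^{-8}(1+|w|)^{-2}\big(\theta^2z_1^2+(z_2-\gamma'(x_i)z_1)^2\big).$$

Since $L\le\theta$ and $L^2\le\delta$, we have

$$|\gamma'(x)-\gamma'(x_i)|\le\Gamma\theta|u|,\qquad\Big|w-\frac{y-j-\gamma(x)}\delta\Big|\le\Gamma u^2 .$$

Summing over $i$ and $j$ therefore gives

$$|\partial_z^2R_{t,\gamma,c}|\le C\Gamma^4\,\omega(x)\,W(y-\gamma(x))\,\big(\theta^2z_1^2+(z_2-\gamma'(x)z_1)^2\big),\tag{11}$$

where

$$\omega(x)=\sum_{i\in\mathbb Z}|c_i|\Big(1+\frac{|x-x_i|}L\Big)^{-2},\qquad W(y)=\frac1\delta\sum_{j\in\mathbb Z}\Big(1+\frac{|y-j|}\delta\Big)^{-2}.$$

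These periodic functions satisfy $\omega\le C$, $\int_0^1\omega=2L\|c\|_{\ell^1}$, $W\le C/\delta$ and $\int_0^1W=2$.

Let $\Phi$ and $T_{t,c}$ be the periodic functions of one variable, with mean zero, such that

$$\Phi''=W-2,\qquad T_{t,c}''=\frac{\theta^2}\delta\,\omega-2\theta\|c\|_{\ell^1}.$$

As $|\Phi'|\le2$, the second derivative along $z$ of $\Phi(y-\gamma(x))+T_{t,c}(x)$ is at least

$$W(y-\gamma(x))\,(z_2-\gamma'(x)z_1)^2+\frac{\theta^2}\delta\,\omega(x)\,z_1^2-C\big(\Gamma+\theta\|c\|_{\ell^1}\big)|z|^2 .$$

The first two terms dominate the right-hand side of (11), up to a factor $C\Gamma^4$. By (9), there are therefore a constant $c^*>0$ and a number $Q\lessapprox1$ such that

$$u_{t,\gamma,c}=\frac1Q\Big(\Phi(y-\gamma(x))+T_{t,c}(x)+c^*\Gamma^{-4}R_{t,\gamma,c}\Big)$$

belongs to $\mathcal S$ for all $t$, all $\gamma$ and all $c\in H_k$.

*Step 3: removing the corrections.* Since $y_0$ is uniform, $\mathbb E\,\Phi(y-\gamma(x))=0$. Let $\overline T=\mathbb E\,T_{t,c}$. By (9), we may choose $Q$ so that also $|\overline T''|\le Q$.

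Let $E$ be the periodic function of $x$ with mean zero whose second derivative is the Dirac comb on $\mathbb Z$ minus $1$. Its translates belong to $\mathcal S$, and

$$-\frac{\overline T(x)}Q=\int_0^1\Big(1-\frac{\overline T''(a)}Q\Big)E(x-a)\,da .$$

The weight in this integral is a probability density.

Let $\mathcal U$ consist of $0$, the translates of $E$, and the functions $u_{t,\gamma,c}$ for all levels $k$. This set does not depend on $f$. We have shown that

$$c^*\Gamma^{-4}\,\mathbb E\,R_{t,\gamma,c}=Q\,\mathbb E\,u_{t,\gamma,c}-\overline T\ \in\ 2Q\,\overline{\operatorname{conv}}\,\mathcal U .$$

Using (10) and summing over $k$, we find $\eta\delta^2f\in Q'\,\overline{\operatorname{conv}}\,\mathcal U$ with $Q'\lessapprox1$.

*Step 4: counting.* For fixed $k$ and $c$, the function $u_{t,\gamma,c}$ depends on $O(\log(2/\delta))$ bounded real parameters. The dependence is Lipschitz for the uniform norm, with a constant polynomial in $1/\delta$. The translates of $E$ depend in a Lipschitz way on one parameter. By (8), $\mathcal U$ has an $\varepsilon$-net $U$ with

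$$\log\#U\lessapprox\frac{\eta^2}\delta\log\frac2\varepsilon .$$

Every element of $\overline{\operatorname{conv}}\,\mathcal U$ is within $\varepsilon$ of $\operatorname{conv}U$. Finally, we choose $m$ so large that all the factors $A^C$ are at most $\delta^{-\nu}$. □

### 4.5 Proof of the upper bound in Theorem 1

We sum over the frequency bands. Below smoothness $7/3$, we also cut the domain into small cells.

**LEMMA 10** *Let $2<r<5/2$ and $b>\beta(r)/r$. There is $C$ such that, for all small $\varepsilon$, some $U\subset\mathcal S$ with $\log\#U\le C\varepsilon^{-b}$ has the following property: every $f$ with $\|f\|_{C^r(\mathbb T^2)}\le1$ is within $C\varepsilon$ of $C\operatorname{conv}U$.*

**Proof of Lemma 10.** Put $\lambda=\varepsilon^{-1/r}$. A smooth Littlewood–Paley decomposition writes $f$ as its mean plus $\sum_{j\ge0}f_j$. The block $f_j$ has frequencies of modulus between $2^{j-1}$ and $2^{j+1}$, and $\|f_j\|_\infty\le C2^{-jr}$. The blocks with $2^j>\lambda$ contribute $O(\varepsilon)$ and are discarded. The mean is handled by the constants $\pm1\in\mathcal S$.

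*The case $r>7/3$.* Choose $\nu>0$ with $\alpha-2\nu>1/3$, and write $\delta=2^{-j}$. A smooth even angular partition splits $f_j$ into two real functions of size $O(\delta^r)$. One has spectrum in $\Sigma_0$, and so does the other once $x$ and $y$ are exchanged.

Apply Theorem 6 with $\eta=\delta^{\alpha-2\nu}$. It gives a set $U_j$ such that $f_j$ is within $C\delta^\nu\varepsilon$ of $C\delta^\nu\operatorname{conv}U_j$. Since $\sum2^{-j\nu}$ converges, the union $U$ of these sets and of $\{\pm1\}$ has the approximation property. Moreover,

$$\log\#U\le C\lambda^{1-2\alpha+5\nu}\log(2/\varepsilon).$$

As $1-2\alpha=5-2r$, it suffices to take $\nu$ small.

*The case $r\le7/3$.* Choose $r'=2+\alpha'\in(7/3,5/2)$. Since $(5-2r')/r'<1/7$, the first case applies to $r'$ with exponent $1/7$. Let

$$\kappa=\lceil\lambda^{1-\alpha/\alpha'}\rceil .$$

The sum of the blocks with $2^j\le\kappa$ is bounded in $C^2$. It thus lies in $C\mathcal S$, and also in a space of dimension $O(\kappa^2)$. A net of logarithmic size $O(\kappa^2\log(2/\varepsilon))$ approximates it within $\varepsilon$.

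Let $\tilde f$ be the sum of the blocks with $\kappa<2^j\le\lambda$. Choose a smooth $\chi$ supported in $[1/4,3/4]^2$ whose translates by $\frac14\mathbb Z^2$ sum to one. With $z_i=i/(4\kappa)$ for $i\in\mathbb Z^2$, we have

$$\tilde f(z)=\kappa^{-2}\sum_iF_i(\kappa(z-z_i)),\qquad F_i(z)=\kappa^2\chi(z)\,\tilde f(z_i+z/\kappa).$$

The function $F_i$ depends only on $i$ modulo $4\kappa$. By Bernstein's inequality,

$$\|F_i\|_{C^{r'}}\le C\sum_{\kappa<2^j\le\lambda}\kappa^2\,2^{-jr}(2^j/\kappa)^{r'}\le C\kappa^{-\alpha'}\lambda^{\alpha'-\alpha}\le C .$$

Apply the first case to the periodic extensions of the $F_i$, with accuracy $\kappa^2\varepsilon\asymp\lambda^{-\alpha r'/\alpha'}$. We get a set $U'\subset\mathcal S$ with $\log\#U'\le C(\kappa^2\varepsilon)^{-1/7}$.

Take $\tilde\chi\in C_c^\infty((0,1)^2)$ equal to one on the support of $\chi$, with $0\le\tilde\chi\le1$. The elements $u$ of $\mathcal S$ are uniformly bounded and Lipschitz, so $D^2(\tilde\chi u)\ge-CI$. Consider all the functions

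$$\kappa^{-2}\sum_i(\tilde\chi u_i)(\kappa(z-z_i)),$$

where $u_i\in U'$ depends only on $i$ modulo $4\kappa$. At most $16$ terms overlap at any point, so these functions lie in $C\mathcal S$. The $u_i$ are chosen independently, and the convex hull of a sum of sets is the sum of their convex hulls. Since $F_i=\tilde\chi F_i$, the function $\tilde f$ is within $C\varepsilon$ of a fixed multiple of the convex hull of this family.

The logarithm of the size of the family is at most

$$16\kappa^2\log\#U'\le C\lambda^{\,2-2\alpha/\alpha'+\alpha r'/(7\alpha')}.$$

This bound also covers the net for the low frequencies. As $\alpha'$ decreases to $1/3$, the exponent tends to $2-5\alpha=12-5r$. □

We can now finish the proof. Take $\Omega=(1/4,3/4)^2$, and fix $2<r_1<r$ and $b>\beta(r_1)/r_1$. There is a bounded extension operator from $C^{r_1}(\overline\Omega)$ to $C^{r_1}(\mathbb T^2)$, and $K_r$ is totally bounded in $C^{r_1}(\overline\Omega)$.

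Let $C$ be the constant of Lemma 10 for $(r_1,b)$. We can choose finitely many $f^{(i)}\in K_r$, independently of $\varepsilon$, such that each $f\in K_r$ can be written on $\Omega$ as

$$f=(f^{(i)}-q)+(q+w),\qquad\|w\|_{C^{r_1}(\mathbb T^2)}\le1/C .$$

By Lemma 10, $w$ is within $\delta^{r_1}$ of some $\bar u\in\operatorname{conv}U$, where $\log\#U\le C\delta^{-br_1}$. The functions $f^{(i)}-q$ and $q+u$, for $u\in U$, are convex. Their cone approximates $K_r$ uniformly within $\delta^{r_1}$.

For $l=1$, replace each $u$ by $\rho_\delta*u\in\mathcal S$, where $\rho_\delta$ is an even nonnegative mollifier at scale $\delta$. Since $2<r_1<3$,

$$\|w-\rho_\delta*\bar u\|_{C^1}\le\|w-\rho_\delta*w\|_{C^1}+C\delta^{-1}\|w-\bar u\|_\infty\le C\delta^{r_1-1}.$$

In both cases, $\log N(C\delta^{r_1-l})\le C\delta^{-br_1}$. The function $\beta$ is continuous, so choosing $r_1$ close to $r$ and $b$ close to $\beta(r_1)/r_1$ completes the proof of Theorem 1. □

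### 4.6 Comment on the bibliography

The closest earlier result is Theorem 2 of [7], which concerns one particular basis. The finite element obstruction in the same paper motivated other discretizations, among them [1, 6, 11, 15]. These describe their cones by inequalities instead of generators, so Theorem 1 does not limit their cost.

Johansen's density theorem [9] and Shephard's theorem on Minkowski sums [13] are qualitative obstructions to approximation by positive sums. Quantitative versions of the latter, for simplices, are given in [2]. These works do not estimate the number of generators needed for a smoothness class. The value $5/2$ is already familiar as the smoothing order of the cosine transform in $\mathbb R^3$, which appears in the theory of zonoids [3].

Several of our tools are borrowed. Random signs with a union bound are a standard way to show that a polytope with few vertices is small; see for instance [5]. The partial Legendre transform is classical for the planar Monge–Ampère equation. Wave packets go back to [8], and those of level $m$ are essentially curvelets [4]. The quantity $[e]$ is a Carleson-type condition on the parabolic boxes used in [14]. What we add is the rotating tiling with estimate (3), and the grouping of packets of several lengths into convex basis functions.

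## 5 Conclusion

For strongly convex targets in a large enough $C^r$ ball on a square, with $2<r<5/2$, we have determined the exponent governing the size of the best conformal basis in $L^p$ and $W^{1,p}$.

The change of regime at $r=7/3$ has the same origin in both halves of the proof. Oscillations of wavelength $\delta$ and Hessian amplitude $\eta$ can require a crease of unit strength to turn by about $\eta^3/\delta$ in total. Convexity allows only bounded turning. Once $\eta$ exceeds $\delta^{1/3}$, each basis function needs many weaker creases, and the exponent $5-2r$ gives way to $12-5r$.

Our bounds leave a factor $\varepsilon^{o(1)}$ in $\log N(\varepsilon)$ undetermined. The proofs are specific to the plane, and we do not know the exponent in three or more variables.
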